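# SAMPLING ANALYTIC DENSITIES AT THE SQUARE OF THE DOEBLIN RATE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The error of an adaptive chain is usually bounded by a product $\prod_i(1-a_i)$, where the $a_i$ are the constants in a strong Doeblin condition. We ask whether a sampler with the same number of density evaluations can do better. The unnormalised density is assumed to be bounded below on a compact interval, and analytic and bounded in a given simply connected neighbourhood, with known bounds. Let $\rho>1$ be the conformal parameter of the neighbourhood. With one evaluation per iteration, no Doeblin product valid for the whole class is smaller than $\rho^{-n^2/2-O(n)}$, and adaptive rejection sampling attains this exponent.

We prove that the smallest worst-case error of any sampler with $n$ evaluations is $\rho^{-n^2+O(n\log^2n)}$, both in total variation and in the relative supremum norm. This rate is attained by truncating an exact sampler whose evaluation points are independent draws from the reference measure. The sampler compares each evaluation with almost all the others, later as well as earlier ones. For the corresponding class on a cube of fixed dimension $d$, the number of evaluations needed for total variation error $\varepsilon$ is of order $(\log(1/\varepsilon))^{d/(d+1)}$. Only evaluations of the density are counted.

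**2020 MATHEMATICS SUBJECT CLASSIFICATION** 65C05, 65C40, 65Y20, 30E10

**KEY WORDS** Adaptive chains, strong Doeblin condition, exact sampling, analytic densities, Blaschke products, minimax rate.

## 1. Introduction

When a density $\pi$ is known only through expensive evaluations, a sampler should learn from each of them. Holden (1998) studied chains whose proposals $q_i$ depend on the whole history and satisfy a strong Doeblin condition $q_i\ge a_i\pi$. His bounds are governed by the product $\prod_i(1-a_i)$, and he observed that interpolating the earlier evaluations can make it decay faster than geometrically. Holden et al. (2009) proved that the product bounds the total variation error for independent proposals that use every evaluation except the one at the current state. The same product governs adaptive rejection sampling; see Gilks and Wild (1992) and Achddou et al. (2019).

For densities of finite smoothness, Holzmüller and Bach (2025) found the optimal error with deterministic evaluation points, and showed that random points give superexponential convergence. The optimal dependence on the accuracy is also known in some problems where convergence is geometric. Kurennoy et al. (2026) treat selection among independent proposals with a bounded density ratio, and Vence-Nogueira (2026) treats Lipschitz tilts of a Gaussian. For classes of bounded analytic functions we know of no earlier lower bound for randomised samplers, and of no sampler that improves on the Doeblin product.

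This paper determines the optimal exponent for analytic densities on an interval. It is twice the exponent of the best Doeblin product. The upper bound rests on an expansion of the reciprocal normalising constant in Jacobians of interpolation errors. The lower bound rests on a determinantal differential operator that annihilates every algorithm with $n$ evaluations.

Several ingredients are classical. Blaschke products describe the optimal approximation of analytic functions; see Fisher and Micchelli (1980). Randomly truncated series are a standard way to estimate a reciprocal, as in Moka et al. (2019), and leave-one-out interpolants are used to estimate integrals in Oates et al. (2019). We also use systematic sampling (Madow 1949) and a step in the style of the acceptance–complement method (Kronmal and Peterson 1981). Our expansion was suggested by the error formula for Chung–Yao interpolation in de Boor (1997). The lower bound is a continuous relative of the polynomial method for decision trees; see Nisan and Szegedy (1994).

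Errors are measured in the two norms used by Holden (1998). For densities with respect to a probability measure $\mu$ on $\Omega$, these are
$$\|p-\pi\|_{T.V.}=\sup_{E\subset\Omega}\Big|\int_E(p-\pi)\,d\mu\Big|,\qquad \|p\|_{\pi,\infty}=\sup_\Omega\frac{|p-\pi|}{\pi}.$$
The second dominates the first.

## 2. A motivating example

Let $\Omega=[-r,r]$ with $0<r<1$, and let $\pi=f/Z$, where $Z=\int f\,d\mu$ and $f$ is bounded and analytic in the unit disc. For a finite set $S\subset\Omega$ put
$$b(z,y)=\frac{z-y}{1-yz},\qquad B_S(z)=\prod_{y\in S}b(z,y).$$
The values of $f$ on $S$ determine $f(x)$ up to an error of order $|B_S(x)|$.

An adaptive rejection sampler compares each proposal $y_j$ with the interpolant through $y_1,\dots,y_{j-1}$. The probability density of $n$ successive rejections is therefore of order
$$\prod_{i<j}|b(y_i,y_j)|.$$
If each $y_j$ could be compared with the interpolant through all the other points, the product would run over $i\ne j$. It would then be squared.

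For two points such a gain comes from symmetrisation:
$$Z^2-\int f^2d\mu=\iint f(x)\big(f(y)-f(x)\big)\,d\mu^2=\frac12\iint\big(f(x)-f(y)\big)\big(f(y)-f(x)\big)\,d\mu^2 .$$
Both double integrals can be estimated with two evaluations. For small $r$ the first integrand is $O(r)$ and the second is $O(r^2)$. The sampler defined below obtains the corresponding gain for $1/Z$, for any number of points and every $r<1$.

## 3. Definition of the sequential and symmetric samplers

Let $H$ be a real Hilbert space of functions on $\Omega$ with reproducing kernel $k$, and assume $\|f\|_H\le M$. Given $y_1,\dots,y_i$, let $\hat f_i$ be the interpolant of $f$ of least norm. Let $\sigma_i(y)$ be the distance from $k(\cdot,y)$ to the span of $k(\cdot,y_1),\dots,k(\cdot,y_i)$. For $\Omega=[-r,r]$ we take the Hardy space $H^2$ of the disc, where $k(x,y)=1/(1-xy)$.

**Sequential sampler.** For $i=0,1,2,\dots$:

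1. Put $u_i=\hat f_i+M\sigma_i$ and draw $y_{i+1}$ from the density proportional to $u_i$.
2. With probability $f(y_{i+1})/u_i(y_{i+1})$, return $y_{i+1}$ and stop.

The second sampler is defined for $\Omega=[-r,r]$. It uses an interpolant in which each node can be switched on gradually. Let $x_1,\dots,x_m\in\Omega$ be distinct and let $s\in[0,1]^m$. Write $|s|=\sum_is_i$ and $F_s(y)=\sum_{i:\,x_i\le y}s_i$. For $u\in[0,1)$ define the systematic sample
$$S(s,u)=\big\{x_i:\ \lfloor F_s(x_i)+u\rfloor>\lfloor F_s(x_i)-s_i+u\rfloor\big\}.$$
With $\chi(t)=\min\{1,\max\{0,t\}\}$, define the polynomial
$$\ell_s(z)=-\sum_{k\ge1}\chi(|s|-r^{-k})\,\frac{z^k}{k}\sum_{i=1}^ms_ix_i^k. \tag{1}$$
It is a truncated Taylor series of $\sum_is_i\log(1-x_iz)$.

For a function $h$, let $I_{S,\ell}h$ be the function $e^{-\ell}P$ that agrees with $h$ on $S$, where $P$ is a polynomial of degree less than $|S|$. It is zero if $S$ is empty. The *blended interpolant* of $h$ is
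$$\gamma_{x,s}=\int_0^1I_{S(s,u),\ell_s}h\ du. \tag{2}$$
It depends on $h$ only through $h(x_1),\dots,h(x_m)$. For $m=0$ we put $\gamma=0$.

The sampler has as parameters the bound $M$, an integer $n_0$ and a constant $C_0$. With $\rho$ as defined in the next section, put
$$\delta_m=\rho^{-m^2}\exp\big(C_0m\log^2(2m)\big),\qquad\Lambda=\sum_{m\ge1}\delta_m,\qquad\tau=\frac1{4M}.$$

**Symmetric sampler.**

1. Draw $m\ge1$ with probability $\delta_m/\Lambda$, and draw $s$ uniformly from $[0,1]^m$.
2. Draw independently from $\mu$ a set $A$ of $n_0$ points, points $x_1,\dots,x_m$, and a point $y$. Evaluate $f$ at all of them.
3. Let $\hat f$ be the interpolant of $f$ on $A$ of least $H^2$ norm. Put $\hat Z=\int\hat f\,d\mu$, $q=\hat f/\hat Z$ and $h=(f-\hat f)/B_A$.
4. With $\gamma_{x,s}$ the blended interpolant of $h$, compute
$$Y_m=\frac{\prod_{i}B_A(x_i)\ \det\big(-\partial\gamma_{x,s}(x_i)/\partial s_j\big)_{i,j\le m}}{\big(\hat Z+\int\gamma_{x,s}B_A\,d\mu\big)^{m+1}},\qquad W=\frac1{\hat Z}+\frac{\Lambda Y_m}{\delta_m}. \tag{3}$$
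5. Return $y$ with probability $w(y)=Wf(y)-(1-\tau)q(y)$. Otherwise return a draw from $q$.

For any sampler, $T$ denotes the number of evaluations. In the symmetric sampler $T=n_0+m+1$ is chosen before $f$ is evaluated.

## 4. Main assumptions and results

Let $\Omega$ be a compact interval, and let $\mu$ be a known probability measure on $\Omega$ whose Lebesgue density is bounded away from zero. Let $D\ne\mathbb C$ be a simply connected domain that contains $\Omega$ and is symmetric about the real axis. Define $\rho>1$ by requiring that $D\setminus\Omega$ be conformally equivalent to the annulus $\{1<|z|<\rho\}$. For example, $\Omega$ may be $[-1,1]$ and $D$ the open ellipse $E_\rho$ with foci $\pm1$ and sum of semi-axes $\rho$.

Let $\mathcal B$ be the space of bounded analytic functions on $D$ that are real on $\Omega$, with the supremum norm over $D$. The class $\mathcal F\subset\mathcal B$ of unnormalised densities is assumed to satisfy
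$$\|f\|\le M\ \text{ and }\ f\ge1\text{ on }\Omega\quad\text{for all }f\in\mathcal F,\qquad\mathcal F\text{ has nonempty interior in }\mathcal B. \tag{4}$$
One example is $\{e^{1+g}:g\in\mathcal B,\ \|g\|\le1\}$.

A conformal map that commutes with conjugation takes $D$ to the unit disc and $\Omega$ to an interval $[-r,r]$. It preserves $\rho$, the assumptions and both error norms. We use these coordinates whenever $\Omega$ is an interval.

A *sampler with $n$ evaluations* chooses at most $n$ points of $\Omega$ in succession and then returns a point. Each choice is a measurable function of a random seed and the values of $f$ seen so far. Arithmetic, integration of known functions and sampling from known densities are free. If $p_f$ is the law of the output, put
$$\mathcal E_n=\inf_{\text{samplers}}\ \sup_{f\in\mathcal F}\|p_f-\pi_f\|_{T.V.}.$$
Define $\mathcal E_n^S$ in the same way with the relative supremum norm, taken to be infinite if $p_f$ has no density.

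Throughout, $n\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $\Omega$, $D$, $\mu$ and $\mathcal F$, unless otherwise stated.

**THEOREM 1** Assume (4). There are $C_0$ and $n_0$, depending only on $r$ and $M$, such that for every $f\in\mathcal F$ the symmetric sampler is well defined, its output has exactly the density $\pi$, and
$$P(T>n)\le\rho^{-n^2}e^{Cn\log^2n}. \tag{5}$$
For $n\ge n_0$, replace the output by a draw from $q$ whenever $T>n$. This gives a sampler with $n$ evaluations whose density satisfies $\|p_n\|_{\pi,\infty}\le M(1+2M)P(T>n)$.

No adaptive choice of the points improves the exponent.

**THEOREM 2** Assume (4). Then
$$\mathcal E_n\ge\rho^{-n^2}e^{-Cn\log n}. \tag{6}$$
The right-hand side is also a lower bound on $\sup_{f\in\mathcal F}P_f(T>n)$ for every sampler that is exact on $\mathcal F$.

Since $\mathcal E_n\le\mathcal E_n^S$, the two theorems give the following.

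**COROLLARY 1** Under (4), both $\mathcal E_n$ and $\mathcal E_n^S$ equal $\rho^{-n^2+O(n\log^2n)}$. In either norm, the least number of evaluations that guarantees error $\varepsilon$ is
$$\sqrt{\frac{\log(1/\varepsilon)}{\log\rho}}+O\big((\log\log(1/\varepsilon))^2\big)\qquad\text{as }\varepsilon\to0.$$

These results are asymptotic. The proof gives a large value of $n_0$, and we do not claim that the symmetric sampler is preferable at moderate accuracy.

## 5. Estimation results

The same exponent is optimal for removing the bias from an estimate of $1/Z$.

**THEOREM 3** Assume (4). With the parameters of Theorem 1, the variable $W$ in (3) satisfies $EW=1/Z$, and $|ZW-1|\le1/2$ almost surely. The number of evaluations it uses satisfies (5). Conversely, every bounded estimator $W'$ based on $n$ adaptive randomised evaluations satisfies
$$\sup_{f\in\mathcal F}|E_fW'-1/Z|\ge\rho^{-n^2}e^{-Cn\log n}.$$

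## 6. Comparison with the Doeblin condition

**THEOREM 4** Assume (4).

(a) The sequential sampler is exact, and $P(T>n)\le\rho^{-n^2/2}e^{Cn\log n}$.

(b) For every interior point $f_0$ of $\mathcal F$ there is $c>0$ with the following property. Let $S\subset\Omega$ have at most $i$ points. Suppose that a density $q$ satisfies $q\ge a\pi_f$ for every $f\in\mathcal F$ that agrees with $f_0$ on $S$ and has the same integral as $f_0$. Then $1-a\ge c\rho^{-i}$.

Consider an adaptive Metropolis–Hastings chain whose $i$th proposal density is built from at most $i$ evaluations. Suppose that $q_i\ge a_i\pi_f$ for all histories and all $f\in\mathcal F$. Part (b) gives
$$\prod_{i=1}^n(1-a_i)\ge c^n\rho^{-n(n+1)/2}.$$
This limits what the Doeblin condition can prove. It is not a lower bound on the true error of the chain.

For rejection sampling the limitation applies to the algorithm itself. Suppose that there is one evaluation per proposal, and that each envelope $u$ dominates all members of $\mathcal F$ consistent with the history. Then (b) applies with $q=u/\int u\,d\mu$ and with $a=Z/\int u\,d\mu$, which is the acceptance probability. At $f_0$, the first $n$ proposals are therefore all rejected with probability at least $c^n\rho^{-n(n-1)/2}$.

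## 7. Several variables

Let $\Omega=[-1,1]^d$ with $\mu$ uniform, and let $D=E_\rho^d$. Define $\mathcal B$ and $\mathcal E_n$ as before. Let $\Sigma_n$ be the smallest sum of the degrees of $n$ distinct monomials in $d$ variables. Counting monomials gives
$$\Sigma_n\sim\frac d{d+1}(d!)^{1/d}n^{1+1/d}.$$

**THEOREM 5** Fix $d$ and assume (4). Then
$$\rho^{-2\Sigma_n}e^{-Cn\log n}\le\mathcal E_n\le\rho^{-\Sigma_n}e^{Cn\log n}.$$
Hence the number of evaluations needed for total variation error $\varepsilon$ is of order $(\log(1/\varepsilon))^{d/(d+1)}$.

The upper bound comes from the sequential sampler. For $d=1$, Theorem 1 shows that the lower bound has the correct exponent. For $d\ge2$ we have not determined the constant in the exponent.

## 8. An abstract formulation

The main theorems rest on two propositions. The first does not involve analyticity.

Let $\lambda$ be a finite signed measure on $\Omega$ without atoms, and let $Z>0$. For each $m\ge0$, each $x\in\Omega^m$ with distinct coordinates and each $s\in[0,1]^m$, let $R=R_{x,s}$ be a continuous real function on $\Omega$, measurable in $(x,s)$. Write $R_i=R(x_i)$, $\bar R=\int R\,d\lambda$ and $\partial_j=\partial/\partial s_j$. Assume:

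(i) If $s_i=0$, then $R$ is unchanged when $x_i$ and $s_i$ are deleted.

(ii) If $s_i=1$, then $R_i=0$.

(iii) The map $s\mapsto R_{x,s}\in C(\Omega)$ is continuous, and smooth on each closed cell of a finite polyhedral subdivision of the cube. For each $m$, $R$ and $\partial_jR$ are uniformly bounded.

(iv) $|\bar R|\le Z/2$.

Define
$$J_m=\det(\partial_jR_i)_{i,j\le m},\qquad K_m=\det\begin{pmatrix}\bar R&(\partial_j\bar R)_j\\(R_i)_i&(\partial_jR_i)_{i,j}\end{pmatrix},$$
with $J_0=1$ and $K_0=\bar R$. Let $\langle\cdot\rangle_m$ denote integration over $[0,1]^m\times\Omega^m$ with respect to $ds\,d\lambda^m$.

**PROPOSITION 1** Under (i)–(iv),
$$\sum_{m=0}^n\Big\langle\frac{J_m}{(Z-\bar R)^{m+1}}\Big\rangle_m=\frac1Z+(n+1)\int_0^1t^n\Big\langle\frac{K_n}{(Z-t\bar R)^{n+2}}\Big\rangle_n dt. \tag{7}$$

We shall take $R=h-\gamma$. The blended interpolant varies in a family with only $|s|+O(\log m)$ parameters, so $J_m$ vanishes unless nearly all nodes are switched on. When they are, every row of the determinant is as small as a leave-one-out error, up to a negligible factor. This produces the square.

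**PROPOSITION 2** Assume (4), in the setting of Section 4 or Section 7. Put $m=n+1$. Let $\varphi_1,\dots,\varphi_m\in\mathcal B$ have norm at most one, and let $G=(\int\varphi_j\varphi_k\,d\mu)_{j,k}$. Then
$$\mathcal E_n\ge(c/m^2)^m\det G.$$
The same lower bound holds for the worst-case bias of a bounded estimator of $1/Z$ with $n$ evaluations.

## 9. Proof of Theorems

We use the Green equilibrium measure $\nu$ of $[-r,r]$ in the unit disc; see Saff and Totik (1997), Section II.5. It is the probability measure with density proportional to $((r^2-x^2)(1-r^2x^2))^{-1/2}$, and it satisfies
$$\int\log|b(x,y)|\,d\nu(y)=-\log\rho\qquad\text{for all }x\in\Omega. \tag{8}$$
Its density belongs to $L^{3/2}$, so $\int\log(d\nu/d\mu)\,d\nu<\infty$. Jensen's inequality then gives, for bounded $F\ge0$,
$$\int F\,d\mu^m\ge\exp\Big(\int\log F\,d\nu^m-Cm\Big). \tag{9}$$

In the coordinates $x=\tanh u$ and $y=\tanh v$ we have $|b(x,y)|=\tanh|u-v|$. Put
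$$b_m(x,y)=\tanh(|u-v|+m^{-3}).$$
Then $\max\{|b|,1/(2m^3)\}\le b_m\le1$.

**LEMMA 1** For all $x_1,\dots,x_m\in\Omega$,
$$\prod_{i,j=1}^mb_m(x_i,x_j)\le\rho^{-m^2}e^{Cm},$$
where $C$ depends only on $r$.

**Proof** Let $\epsilon=m^{-3}$ and $g_\epsilon(u)=-\log\tanh(|u|+\epsilon)$. This function is even and continuous, and on $[0,\infty)$ it is convex and decreases to zero. By Pólya's criterion it is positive definite.

Concavity of $\tanh$ on $[0,\infty)$ gives $0\le g_0(u)-g_\epsilon(u)\le\log(1+\epsilon/|u|)$. The last function has $L^3$ norm $C\epsilon^{1/3}=C/m$. Write $\nu$ in the new coordinate. By (8) and Hölder's inequality, on its support
$$\log\rho-C/m\le\int g_\epsilon(u-v)\,d\nu(v)\le\log\rho.$$
Positive definiteness, applied to $\sum_i\delta_{u_i}-m\nu$, now gives
$$\sum_{i,j}g_\epsilon(u_i-u_j)\ge2m^2(\log\rho-C/m)-m^2\log\rho.\qquad\square$$

**LEMMA 2** Let $h\in H^2$ be real on $\Omega$ with $\|h\|_{H^2}\le M$, and let $|\lambda|(\Omega)\le1$. Then $R=h-\gamma_{x,s}$ satisfies (i)–(iii), and $|R|\le C$ on $\Omega$. For $m\ge1$ and almost every $s$,
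$$|J_m|+|K_m|\le\rho^{-m^2}\exp\big(Cm\log^2(2m)\big). \tag{10}$$
Here $C$ depends only on $r$ and $M$.

**Proof** *Step 1: properties of the systematic sample.* The increments that define $S=S(s,u)$ are 0 or 1, and they telescope. Hence
$$\#\{x_i\in S:x_i\le y\}=\lfloor F_s(y)+u\rfloor. \tag{11}$$
If $s_i=0$, then $x_i\notin S$, and deleting the node changes neither $S$ nor $\ell_s$. If $s_i=1$, then $x_i\in S$ for every $u$. This proves (i) and (ii).

Let $\omega_S(s)$ be the measure of $\{u:S(s,u)=S\}$, so that
$$R=\sum_S\omega_S(s)\,(h-I_{S,\ell_s}h).$$
The functions $\omega_S$ are continuous and piecewise affine. Their breaks lie on the hyperplanes where some $F_s(x_i)$, or some $F_s(x_i)-F_s(x_j)$ with $i\ne j$, is an integer. The coefficients of $\ell_s$ are continuous and piecewise polynomial, with breaks where $|s|$ equals $r^{-k}$ or $r^{-k}+1$. This gives the subdivision in (iii).

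Changing $s_j$ by $t$ changes each integer $\lfloor F_s(x_i)+u\rfloor$ only for a set of $u$ of measure at most $|t|$. Hence
$$\sum_S|\partial_j\omega_S|\le2m. \tag{12}$$
On an open cell each $\omega_S$ is either positive or identically zero. In the first case we call $S$ *active*.

*Step 2: the weight fits every active set.* Let $|z|\le1$, let $S$ be active, and put $L_S(z)=\sum_{y\in S}\log(1-yz)$. By (11), the counting function of $S$ differs from $F_s$ by at most one. Summation by parts gives
$$\Big|L_S(z)-\sum_is_i\log(1-x_iz)\Big|\le|\log(1-rz)|+\int_{-r}^r\frac{dy}{|1-yz|}\le C.$$
The cut-off in (1) affects only indices $k$ with $|s|\le r^{-k}+1$. For the first such index $|s|r^k\le2$, so the sum of $|s|r^k$ over all of them is at most $2/(1-r)$. This bounds the truncation error, and also the terms of $\partial_j\ell_s$ that contain $\chi'$. The other terms of $\partial_j\ell_s$ sum to at most $\sum_kr^k$ in modulus. Therefore
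$$|L_S-\ell_s|\le C,\qquad|\partial_j\ell_s|\le C\qquad\text{for }|z|\le1. \tag{13}$$

*Step 3: pointwise bounds.* Apply Hermite's formula for the polynomial interpolation error to $he^{\ell_s}$, and use $\prod_{y\in S}(z-y)=B_S(z)e^{L_S(z)}$. For $y\in\Omega$ this gives
$$(h-I_{S,\ell_s}h)(y)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{B_S(y)\,e^{(L_S-\ell_s)(y)}}{B_S(\zeta)\,e^{(L_S-\ell_s)(\zeta)}}\,\frac{h(\zeta)}{\zeta-y}\,d\zeta .$$
Since $|B_S|=1$ on the circle, (13) bounds this by $C|B_S(y)|$. Differentiation in $s_j$ multiplies the integrand by $\partial_j\ell_s(\zeta)-\partial_j\ell_s(y)$, so the derivative obeys a bound of the same form. With (12) we obtain
$$|R(y)|\le C\max_{S\text{ active}}|B_S(y)|,\qquad|\partial_jR(y)|\le Cm\max_{S\text{ active}}|B_S(y)|. \tag{14}$$
This proves $|R|\le C$ and completes (iii).

*Step 4: the determinants vanish unless $|s|$ is close to $m$.* Put $\kappa=1/\log(1/r)$. By (1), $\deg\ell_s\le\kappa\log m$. By (11), an active set has at most $\lfloor|s|\rfloor+1$ points. On an open cell we therefore have $\gamma_{x,s}=e^{-\ell_s}P_s$, with $P_s$ a polynomial of degree at most $\lfloor|s|\rfloor$. The $m$ polynomials
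$$e^{\ell_s}\partial_jR=P_s\,\partial_j\ell_s-\partial_jP_s,\qquad j=1,\dots,m,$$
lie in a space of dimension at most $|s|+1+\kappa\log m$. If this number is less than $m$, the functions $\partial_jR$ are linearly dependent. The corresponding columns of both determinants are then dependent, and $J_m=K_m=0$.

*Step 5: the remaining values of $s$.* Now (11) shows that every active set has
$$|S|>|s|-1\ge m-\kappa\log m-2.$$
Thus $S$ omits at most $\kappa\log m+2$ nodes, and
$$|B_S(x_i)|\le(2m^3)^{\kappa\log m+2}\prod_{j=1}^mb_m(x_i,x_j).$$
By (14), the entries in the row belonging to $x_i$ are at most $Cm$ times this bound. The entries in the row belonging to $\bar R$ are at most $Cm$. Each determinant is therefore at most
$$(m+1)!\,(Cm)^{m+1}(2m^3)^{m(\kappa\log m+2)}\prod_{i,j}b_m(x_i,x_j)$$
in modulus. Lemma 1 gives (10). □

**Proof of Proposition 1** For fixed $x$, consider the differential forms on $[0,1]^m$
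$$\beta_m=dR_1\wedge\dots\wedge dR_m,\qquad\alpha_m=\sum_i(-1)^{i-1}R_i\,dR_1\wedge\dots\wedge\widehat{dR_i}\wedge\dots\wedge dR_m,$$
with $\beta_0=1$ and $\alpha_0=0$. Then $\beta_m=J_m\,ds$ and $d\alpha_m=m\beta_m$. Expansion along the first column gives
$$K_m\,ds=\bar R\beta_m-d\bar R\wedge\alpha_m.$$
For $0\le t\le1$ put $Z_t=Z-t\bar R$, which is at least $Z/2$. For $m\ge1$ we apply Stokes' theorem to $Z_t^{-m-1}\alpha_m$ on each cell. Interior faces cancel because $R$ is continuous. On the face $s_i=1$ the function $R_i$ vanishes identically, so $\alpha_m$ restricts to zero there.

The face $s_i=0$ has orientation sign $(-1)^i$. We have
$$\alpha_m=(-1)^{i-1}(R_i\beta_{m-1}-dR_i\wedge\alpha_{m-1}),$$
where $\beta_{m-1}$ and $\alpha_{m-1}$ are formed from the other indices. By (i), the function $R$ does not depend on $x_i$ on this face. Integration over $x_i$ with respect to $\lambda$ therefore replaces $R_i$ by $\bar R$ and $dR_i$ by $d\bar R$. Each of these $m$ faces contributes $-\langle Z_t^{-m-1}K_{m-1}\rangle_{m-1}$.

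In the interior,
$$d(Z_t^{-m-1}\alpha_m)=\big[mZ_t^{-m-1}J_m+(m+1)tZ_t^{-m-2}(\bar RJ_m-K_m)\big]ds.$$
Consequently
$$m\langle Z_t^{-m-1}J_m\rangle_m+(m+1)t\langle Z_t^{-m-2}(\bar RJ_m-K_m)\rangle_m=-m\langle Z_t^{-m-1}K_{m-1}\rangle_{m-1}. \tag{15}$$

Define
$$V_m(t)=t^m\langle Z_t^{-m-1}J_m\rangle_m,\qquad U_m(t)=(m+1)t^m\langle Z_t^{-m-2}K_m\rangle_m.$$
After multiplication by $t^{m-1}$, equation (15) reads $V_m'=U_m-U_{m-1}$. Direct differentiation gives $V_0'=U_0$. Hence $\sum_{m\le n}V_m'=U_n$. Integrate over $[0,1]$ and use $\sum_{m\le n}V_m(0)=1/Z$ to obtain (7). □

**Proof of Theorem 1** Condition on $A$. On $\Omega^2$ we have $|b|\le2r/(1+r^2)<1$, so on $\Omega$
$$|B_A|\le\eta:=\big(2r/(1+r^2)\big)^{n_0}.$$
Until $n_0$ is fixed, all constants depend only on $r$ and $M$.

The function $f-\hat f$ is the orthogonal projection of $f$ onto the functions in $H^2$ that vanish on $A$. Division by $B_A$ preserves its norm, so $\|h\|_{H^2}\le M$. In particular $|f-\hat f|\le C\eta$ on $\Omega$.

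Take $d\lambda=B_A\,d\mu$ and $R=h-\gamma$. Then $|\lambda|(\Omega)\le\eta$ and
$$Z-\bar R=\hat Z+\int\gamma B_A\,d\mu.$$
Lemma 2 gives (i)–(iii) and $|\bar R|\le C\eta$. Since $Z\ge1$, condition (iv) holds when $\eta$ is small.

By (10), the remainder in (7) tends to zero. The term with $m=0$ is $1/\hat Z$. For $m\ge1$, the $m$th term is the expectation of $Y_m$ over $x$ and $s$. By (10) we may fix $C_0$, independently of $n_0$, so that $|Y_m|\le\eta^m\delta_m$ almost surely. It follows that
$$E(W\mid A)=1/Z,\qquad|W-1/\hat Z|\le\Lambda\eta. \tag{16}$$

Thus $|Wf-q|\le C\eta$ on $\Omega$, and $|ZW-1|\le C\eta$. Choose $n_0$ so large that (iv) holds and
$$\frac1{2M}\le q\le2M,\qquad|Wf-q|\le\frac1{8M^2},\qquad|ZW-1|\le\frac12. \tag{17}$$
Then $|w-\tau q|\le1/(8M^2)\le\tau q\le1/2$. Hence $0\le w\le1$, and the sampler is well defined.

The point $y$ is independent of $(A,m,x,s)$. Given these variables, the output has density
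$$w+\Big(1-\int w\,d\mu\Big)q. \tag{18}$$
By (16), $E(w\mid A)=\pi-(1-\tau)q$, which has integral $\tau$. The expectation of (18) given $A$ is therefore
$$\pi-(1-\tau)q+(1-\tau)q=\pi.$$

Since $\delta_{m+1}/\delta_m\to0$, for $n>n_0$ we have
$$P(T>n)=\Lambda^{-1}\sum_{m\ge n-n_0}\delta_m\le C\delta_{n-n_0}.$$
This proves (5), after enlarging $C$ to cover $n\le n_0$.

The event $T>n$ is known before any evaluation, and $q$ needs only $n_0$ evaluations. Both $q$ and (18) lie between $0$ and $1+2M$. Hence $|p_n-\pi|\le(1+2M)P(T>n)$. The last assertion follows from $\pi\ge1/M$. □

**Proof of Proposition 2** We may assume $\det G>0$. Write $\pi(E)$ for the mass that $\pi$ gives to $E$.

*Step 1: a family of targets.* The interior of $\mathcal F$ contains two functions that are not proportional. Choose a set $E$ on which their normalised masses differ, say by $4c_0>0$. Choose $\delta>0$ such that the closed balls of radius $\delta$ about both functions lie in $\mathcal F$, and $\pi(E)$ stays within $c_0$ of its central value on each ball. These choices do not depend on $n$.

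Put $G^E=(\int_E\varphi_j\varphi_k\,d\mu)_{j,k}$ and $\xi=\operatorname{tr}(G^{-1}G^E)/m$. One of the two functions, say $f_0$, satisfies $|\xi-\pi_{f_0}(E)|\ge2c_0$. For real $m\times m$ matrices $\theta$ with $|\theta_{jk}|\le\delta/m^2$, define
$$f_\theta=f_0+\sum_{j,k}\theta_{jk}\varphi_j\varphi_k\in\mathcal F.$$
Then $\xi-\pi_\theta(E)$ has constant sign and modulus at least $c_0$.

Let $\psi$ be a smooth probability density supported in $(-\delta/m^2,\delta/m^2)$, with $\int|\psi'|\le Cm^2$. Put
$$\Psi(\theta)=\prod_{j,k}\psi(\theta_{jk}),\qquad\mathcal D=\det\Big(\frac\partial{\partial\theta_{jk}}\Big),\qquad v=\mathcal D\Psi.$$
Here $\mathcal D$ is Cayley's operator. Each of its $m!$ terms differentiates $m$ different variables once, so
$$\int|v|\,d\theta\le m!\,(Cm^2)^m. \tag{19}$$

*Step 2: $v$ annihilates every algorithm.* Fix $y_1,\dots,y_n\in\Omega$. Let $L$ be a nonempty affine subspace of matrices obtained by prescribing $f_\theta(y_1),\dots,f_\theta(y_n)$. Its normal space is spanned by the $n$ matrices $(\varphi_j(y_i)\varphi_k(y_i))_{j,k}$, each of rank at most one. Since $n<m$, the determinant vanishes on the normal space.

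In orthogonal coordinates adapted to $L$, every term of $\mathcal D$ therefore contains a derivative along $L$. As $\Psi$ has compact support, $\int_Lv=0$.

Now take an algorithm with $n$ evaluations and bounded real output $Q$, and fix its seed. We may assume that it always makes exactly $n$ evaluations. A history of length $i$ determines an affine subspace of matrices. We claim that $Qv$ has integral zero over this subspace.

For $i=n$ the claim has just been proved, since $Q$ is then constant. For $i<n$, the next evaluation point is the same throughout the subspace. The value of $f_\theta$ at that point is an affine function of $\theta$, whose level sets are the subspaces belonging to histories of length $i+1$. If this function is constant, the claim for $i+1$ applies directly. Otherwise the claim for $i$ follows by Fubini's theorem. Descending to $i=0$ and averaging over the seed gives
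$$\int(E_\theta Q)\,v(\theta)\,d\theta=0. \tag{20}$$

*Step 3: $v$ does not annihilate the target.* The integrals $Z_\theta=\int f_\theta\,d\mu$ and $Z^E_\theta=\int_Ef_\theta\,d\mu$ are affine in $\theta$, with gradients $G$ and $G^E$. For small $t$,
$$\mathcal D\log(Z_\theta+tZ_\theta^E)=(-1)^{m-1}(m-1)!\,\frac{\det(G+tG^E)}{(Z_\theta+tZ_\theta^E)^m}.$$
Differentiation at $t=0$ gives
$$\mathcal D\,\pi_\theta(E)=(-1)^{m-1}m!\,\frac{\det G}{Z_\theta^m}\big(\xi-\pi_\theta(E)\big).$$
Since $1\le Z_\theta\le M$, integration by parts yields
$$\Big|\int\pi_\theta(E)\,v\,d\theta\Big|\ge c_0\,m!\,M^{-m}\det G.$$
Let $Q$ be the indicator that the sampler's output lies in $E$. By (19) and (20),
$$\sup_\theta|E_\theta Q-\pi_\theta(E)|\ge c_0(CMm^2)^{-m}\det G.$$
This proves the first assertion.

For the second, let $Q$ be the estimator and argue in the same way with
$$\mathcal D(1/Z_\theta)=(-1)^mm!\,Z_\theta^{-m-1}\det G.\qquad\square$$

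**Proof of Theorem 2** Put $m=n+1$. For distinct $t_1,\dots,t_m\in\Omega$ define
$$\varphi_j(z)=\frac{1-r}{1-t_jz}\prod_{i<j}b(z,t_i).$$
These functions have norm at most one. Each is a polynomial of degree less than $m$ divided by $\prod_i(1-t_iz)$. Hence $\det(\varphi_j(x_i))$ is a constant times $\prod_{i<j}(x_j-x_i)/\prod_{i,j}(1-t_jx_i)$. At $x=t$ the matrix is triangular, which determines the constant:
$$\det(\varphi_j(x_i))=(1-r)^m\,\frac{\prod_{i<j}(x_j-x_i)(1-t_it_j)}{\prod_{i,j}(1-t_jx_i)}.$$

Let all $x_i$ and $t_j$ be independent with law $\nu$. By (8),
$$E\log\det(\varphi_j(x_i))^2=-m(m-1)\log\rho+2m\log(1-r)-2m\iint\log(1-xy)\,d\nu^2 .$$
We can therefore fix distinct $t_j$ for which the expectation over $x$ alone is at least $-m^2\log\rho-Cm$. Andréief's identity and (9) give
$$m!\det G=\int\det(\varphi_j(x_i))^2\,d\mu^m\ge\rho^{-m^2}e^{-Cm}.$$
Proposition 2 now gives (6).

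An exact sampler that is stopped after $n$ evaluations has total variation error at most $P_f(T>n)$. This proves the last assertion. □

**Proof of Theorem 3** The properties of $W$ are contained in (16), (17) and (5). The lower bound follows from the second assertion of Proposition 2, with the functions $\varphi_j$ just constructed. □

**Proof of Theorem 4** (a) The function $f-\hat f_i$ has norm at most $M$ and is orthogonal to $k(\cdot,y_1),\dots,k(\cdot,y_i)$. Hence $|f-\hat f_i|\le M\sigma_i$. It follows that $0\le u_i-f\le2M\sigma_i$ and $\int u_i\,d\mu\ge1$.

Given any history, the density of proposing and accepting $y$ is proportional to $f(y)$. The density of proposing and rejecting $y$ is at most $2M\sigma_i(y)$. Gram–Schmidt orthogonalisation gives $\prod_{i=1}^n\sigma_{i-1}(y_i)^2=\det(k(y_i,y_j))$. Therefore
$$P(T>n)\le(2M)^n\sup_{y\in\Omega^n}\det\big(k(y_i,y_j)\big)^{1/2}. \tag{21}$$
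For the Hardy kernel, Cauchy's determinant formula and Lemma 1 give
$$\det\big(k(y_i,y_j)\big)=\prod_i(1-y_i^2)^{-1}\prod_{i\ne j}|b(y_i,y_j)|\le(Cn^3)^n\rho^{-n^2}.$$
This proves the tail bound. The sampler therefore stops almost surely, and its output has density $\pi$.

(b) Choose real $\alpha,\beta$ with $\alpha^2+\beta^2=1$ such that $g(z)=(\alpha+\beta z)B_S(z)$ has $\int g\,d\mu=0$. Since the density of $\nu$ is in $L^{3/2}$, we have $\int\log|\alpha+\beta x|\,d\nu\ge-C$ uniformly in $(\alpha,\beta)$. By (8) and (9),
$$\int|g|\,d\mu\ge c\rho^{-i}.$$
As $\|g\|\le\sqrt2$, there is $\delta>0$, independent of $S$, such that $f_0\pm\delta g\in\mathcal F$. Both functions agree with $f_0$ on $S$ and have the same integral $Z$. Thus $q\ge a(f_0+\delta|g|)/Z$. Integration gives $1\ge a(1+c\rho^{-i})$, which proves the claim with a smaller $c$. □

**Proof of Theorem 5** For a multi-index $\mathbf k$, let $T_{\mathbf k}$ and $P_{\mathbf k}$ be the tensor products of Chebyshev and Legendre polynomials. Both are bounded by one on $\Omega$.

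For the lower bound, take $\varphi_j=\rho^{-|\mathbf k_j|}P_{\mathbf k_j}$ for $n+1$ multi-indices of smallest degree. Bernstein's inequality states that a polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $\rho^k$ on $E_\rho$. Hence $\|\varphi_j\|\le1$. The matrix $G$ is diagonal, with entries at least $\rho^{-2|\mathbf k_j|}(2n+1)^{-d}$. Apply Proposition 2 and use $\Sigma_{n+1}\le\Sigma_n+n$.

For the upper bound, use the sequential sampler with the kernel
$$k(x,y)=\sum_{\mathbf k}\rho^{-2|\mathbf k|}T_{\mathbf k}(x)T_{\mathbf k}(y).$$
Write $f=\sum c_{\mathbf k}T_{\mathbf k}$ and substitute $z_i=(\zeta_i+\zeta_i^{-1})/2$. Parseval's identity on tori with radii increasing to $\rho$ gives
$$\|f\|_H^2=\sum_{\mathbf k}c_{\mathbf k}^2\rho^{2|\mathbf k|}\le4^dM^2.$$
So (21) holds with $2^dM$ in place of $M$.

Put $t=n^{-2}$. The Cauchy–Binet formula and Hadamard's inequality give
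$$\det\big(k(y_i,y_j)\big)\le n^n\sum_{\{\mathbf k_1,\dots,\mathbf k_n\}}\rho^{-2\sum_j|\mathbf k_j|}\le n^n\rho^{-2(1-t)\Sigma_n}(1-\rho^{-2t})^{-dn},$$
where the sum runs over sets of $n$ distinct multi-indices. Since $t\Sigma_n\le1$, the right-hand side is at most $\rho^{-2\Sigma_n}e^{Cn\log n}$. Stopping the sampler after $n$ evaluations gives the upper bound. □
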